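# Sharp Limits of Covariance Proxies for Demographic Parity in Linear Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Demographic parity-aware treatment rules replace independence between the treatment and $K$ sensitive attributes by a linear or a nonlinear covariance constraint. We determine how much parity these proxies can guarantee for linear decision functions, when covariates and attributes are linear combinations of i.i.d. standardized factors with a density.

For log-concave factors, consider rules that treat half the population and have zero linear proxy. Over all such models, the smallest error in predicting the treatment from the attributes is $J_K^{-1/2}$ up to universal constants, where $J_K$ is a censored Fisher information. The order is $K^{-1/2}$ for uniform factors, and no log-concave law gives a smaller order. For every factor density, the supremum over all $K$ of the mutual information permitted by a zero linear proxy is exactly half the logarithm of the Fisher information.

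The nonlinear proxy can fail completely. For every non-Gaussian factor density, there are three attributes whose sum has zero nonlinear proxy. For log-concave factors, three attributes are necessary for such a failure.

## 1 Introduction

An individualized treatment rule (ITR) has demographic parity if its decision is independent of the sensitive attributes. Cui et al. (2025) proposed the demographic parity-aware ITR (DPA-ITR) for multidimensional attributes. It adds one of two constraints to outcome weighted learning (Zhao et al., 2012). The linear proxy is the covariance between the attributes and the decision function. The nonlinear proxy, adapted from Zhu et al. (2011), is meant to detect dependence that covariance misses. Their theorems concern convexity and risk, and do not bound the dependence that remains in the decisions.

The linear proxy goes back to Zafar et al. (2017). Lohaus et al. (2020) showed that such relaxations can be satisfied by unfair classifiers. Wu et al. (2019), Yao et al. (2023) and Song et al. (2026) studied the gap between surrogate and target criteria. Kearns et al. (2018) showed that parity for each attribute need not give joint parity. For jointly Gaussian data and linear rules, however, zero covariance gives exact parity. To our knowledge, no matching bounds in terms of the data law and the number of attributes connect this case to the counterexamples.

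We obtain such bounds for linear rules in linear models with i.i.d. factors. The paper makes three contributions.

(i) For every log-concave factor law and every $K$, we find up to universal constants how predictable a balanced decision can be from the attributes under the linear proxy. The extremal example satisfies both proxies, so imposing both does not improve the order.

(ii) For every factor density, we find the exact worst-case mutual information under the linear proxy when $K$ is unrestricted. It tends to zero as the Fisher information approaches its Gaussian value.

(iii) The nonlinear proxy has no such stability. For every non-Gaussian factor density, it accepts a rule determined by three suitably chosen attributes. For log-concave factors, this cannot happen with fewer attributes.

The closest probabilistic results concern independence of linear forms and efficiency of the sample mean (Kagan et al., 1973; Port and Stone, 1974). Contribution (ii) combines this theory with the inequalities of Stam (1959) and Zamir (1998). The example in (i) uses fast location estimation in nonregular models (Ibragimov and Has'minskii, 1981). The new step in (i) is a converse that depends only on the number of attributes, however many factors there are. Contribution (iii) rests on a theorem of James (1947) about normed spaces.

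## 2 Preliminaries

### 2.1 Treatment rules and fairness proxies

Let $X$ denote the covariates and $S=(S_1,\dots,S_K)^\top$ the sensitive attributes. A decision function $f=f(X,S)$ assigns the treatment $\operatorname{Sgn}(f)=2\cdot\mathbf 1(f>0)-1$.

The linear proxy is $\operatorname{Cov}(S,f)$. The nonlinear proxy $\omega(f)$ has coordinates
$$\omega_k(f)=E\,\Omega_k(S_k,f),\qquad \Omega_k(s,f)=\operatorname{Cov}\{f,\mathbf 1(S_k<s)\}.$$
Suppose that $S_k$ has a continuous distribution function $F_k$, and let primes denote an independent copy. Fubini's theorem and symmetry give
$$\omega_k(f)=-\operatorname{Cov}\{f,F_k(S_k)\}=-\tfrac14E\{(f-f')\operatorname{Sgn}(S_k-S_k')\}.\tag{1}$$
Thus $-\omega_k$ is a Gini covariance (Schechtman and Yitzhaki, 1987).

With $q(S)=P(f>0\mid S)$, define
$$\mathcal E(f)=E\min\{q(S),1-q(S)\},\qquad \alpha(f)=\min\{P(f>0),P(f\le0)\}.$$
The quantity $\mathcal E(f)$ is the least probability of error in predicting the treatment from $S$. It is zero exactly when the attributes determine the treatment. Demographic parity implies $\mathcal E(f)=\alpha(f)$, and the converse holds when $\alpha(f)=1/2$. We also use the mutual information $\operatorname{MI}(f;S)$.

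### 2.2 A motivating example

Let $N=K+1$, and let $\varepsilon_1,\dots,\varepsilon_N$ be i.i.d. with a density, mean zero and finite variance. The *contrast model* is
$$X=N^{-1/2}\sum_{i=1}^N\varepsilon_i,\qquad S_k=\varepsilon_k-\varepsilon_N,\quad k=1,\dots,K.\tag{2}$$
Exchanging $\varepsilon_k$ and $\varepsilon_N$ shows that $(X,S_k)$ and $(X,-S_k)$ have the same law. Both $s$ and $F_k(s)-1/2$ are odd functions. Hence, for every threshold $t$,
$$\operatorname{Cov}(S,X-t)=\omega(X-t)=0.\tag{3}$$
If the factors are symmetric, $(-X,S_k)$ also has that law. Then $\Omega_k(s,X)=0$ for all $s$, and $\operatorname{Sgn}(X)$ is independent of each single attribute.

Now take factors uniform on $[-1,1]$. Their midrange $m$ and half-range $w$ have joint density proportional to $w^{K-1}$ on $\{w>0,\ |m|\le1-w\}$. The other factors equal $m+wU_i$, where $U_1,\dots,U_{K-1}$ are i.i.d. uniform on $[-1,1]$ and independent of $(m,w)$.

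The vector $S$ reveals $w$ and the $U_i$, and given $S$ the law of $m$ is symmetric. The treatment is the sign of $m+w\sum_iU_i/N$, so its best predictor is the sign of $\sum_iU_i$. Since $P(|m|>xw)=(1+x)^{-K}$ for $x\ge0$,
$$\mathcal E(X)=\frac12E\left(1+\frac{|U_1+\dots+U_{K-1}|}{K+1}\right)^{-K}.$$
This equals $1/2$, $3/8$ and $1/3$ for $K=1,2,3$. By the local limit theorem, it is asymptotic to $\sqrt{3/(2\pi K)}$. For large $K$, the attributes almost determine the treatment although both proxies vanish.

### 2.3 Linear factor models

**Definition 2.1** (Factor model). Let $g$ be a density with mean zero and variance one. A *$g$-model* is the law of an affine image $(X,S)$ of $\varepsilon=(\varepsilon_1,\dots,\varepsilon_N)^\top$, where the $\varepsilon_i$ are i.i.d. with density $g$ and no attribute is constant. The number $N$, the number of covariates and the affine map are arbitrary.

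Linear structural equation models whose standardized errors have density $g$ are examples. The attributes are continuous, as age and income are.

A *linear decision function* is an affine function of $(X,S)$ with positive variance. Up to additive constants, we write
$$f=a^\top\varepsilon,\qquad S_k=b_k^\top\varepsilon .$$
Let $r=r(f)\in[0,1]$ be the multiple correlation of $f$ with $S$. The linear proxy vanishes exactly when $r=0$.

Throughout, $C$ denotes a universal positive constant whose value may change.

## 3 Methodology

### 3.1 Linear fairness proxy

Suppose $r<1$. Let $T$ be an orthonormal basis of the span of the centered attributes. Let $Z_0$ be the standardized residual of $f$ after linear regression on $S$. Then
$$W=(Z_0,T)=\sum_{i=1}^N\varepsilon_iv_i,\qquad \sum_{i=1}^Nv_iv_i^\top=I_d,\qquad d\le K+1,\tag{4}$$
for some $v_i\in\mathbb R^d$. If $T$ nearly determines $Z_0$, a small shift of $Z_0$ changes the law of $W$ substantially. We therefore study sensitivity to shifts.

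The Fisher information of $g$ is $J=\int(g')^2/g$, with $J=\infty$ if $g$ is not absolutely continuous. We have $J\ge1$, with equality only for the Gaussian density.

For fixed $K$ we need a censored version. Let $g$ be log-concave with distribution function $F$, and put $L=g\circ F^{-1}$. This function is concave on $(0,1)$, because $L'(F(x))=(\log g)'(x)$. Define
$$J_K=\frac{L(\eta)^2+L(1-\eta)^2}{\eta}+\int_\eta^{1-\eta}L'(u)^2\,du,\qquad \eta=\frac1{16K}.\tag{5}$$
This is the Fisher information for location in one observation censored at its $\eta$ and $1-\eta$ quantiles.

The censoring level comes from the identity $\sum_i|v_i|^2=d$. A random fraction of order $1/K$ of the factors can be set aside while the others still produce any shift of $W$.

### 3.2 Nonlinear fairness proxy

Put $\xi=\varepsilon-\varepsilon'$, and consider the norm
$$G(b)=E|b^\top\xi|$$
on $\mathbb R^N$. Write $b\perp_G a$ if $G(b+ta)\ge G(b)$ for all real $t$. This is Birkhoff–James orthogonality.

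By (1), the convex function $t\mapsto G(b_k+ta)$ has derivative $-4\omega_k(f)$ at zero. Hence
$$\omega_k(f)=0\iff b_k\perp_G a.\tag{6}$$
The linear proxy imposes Euclidean orthogonality, which passes to linear combinations of the attributes. The relation $\perp_G$ need not pass to them.

## 4 Theoretical results

We begin with matching bounds for each number of attributes. All proofs for this section are in the Supplementary material.

**Theorem 4.1 (Sharp Order).** *Let $g$ be log-concave and $K\ge1$. Then $J_K\le64K$, and the following hold.*

*(a) In every $g$-model with $K$ attributes, every linear decision function with $r<1$ satisfies*
$$\mathcal E(f)\ge\frac{\alpha(f)^{7/2}}{C}\sqrt{\frac{1-r^2}{J_K}},\qquad \operatorname{MI}(f;S)\le\frac12\log\frac{J_K}{1-r^2}+C.$$

*(b) In the contrast model (2) with factor density $g$, both proxies of $X-t$ vanish for every $t$, and*
$$\sup_t\mathcal E(X-t)\le\frac{C}{\sqrt{J_K}},\qquad \operatorname{MI}(X;S)\ge\frac12\log J_K-C.$$

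For rules that treat half the population and have zero linear proxy, the infimum of $\mathcal E$ over all $g$-models is therefore of order $J_K^{-1/2}$. Evaluating (5) gives the following orders as $K\to\infty$.

| Factor law | Smallest prediction error |
|---|---|
| Uniform or exponential | $K^{-1/2}$ |
| Gamma with shape $1<\nu<2$ | $K^{1/2-1/\nu}$ |
| Gamma with shape $2$ | $(\log K)^{-1/2}$ |
| Log-concave with $J<\infty$ | $1$ |

When $K$ is unrestricted, the information bound has an exact form that needs no log-concavity.

**Theorem 4.2 (Exact Information Bound).** *Let $g$ be any density with mean zero, variance one and Fisher information $J\in[1,\infty]$.*

*(a) In every $g$-model, every linear decision function with $r<1$ satisfies*
$$\operatorname{MI}(f;S)\le\frac12\log\frac{J}{1-r^2}.$$

*(b) In the contrast model with factor density $g$,*
$$\lim_{K\to\infty}\operatorname{MI}(X;S)=\frac12\log J,\qquad \limsup_{K\to\infty}\mathcal E(X)\le\frac1\pi\arcsin J^{-1/2}.$$

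By Pinsker's inequality, a zero linear proxy guarantees
$$E|q(S)-Eq(S)|\le\tfrac12\sqrt{\log J}.$$
In the contrast model, the left side has lower limit at least $\pi^{-1}\arccos J^{-1/2}$. The ratio of these two bounds tends to $\pi/2$ as $J\downarrow1$.

The nonlinear proxy admits no comparable guarantee.

**Theorem 4.3 (Failure with Three Attributes).** *Let $g$ be a density with mean zero and variance one.*

*(a) If $g$ is not Gaussian, there is a $g$-model with $K=3$ and nonsingular $\operatorname{Cov}(S)$ in which*
$$\omega(S_1+S_2+S_3)=0.$$
*Thus $f=S_1+S_2+S_3-t$ has $\omega(f)=0$ and $\mathcal E(f)=0$ for every $t$.*

*(b) If $g$ is Gaussian, then in every $g$-model a linear decision function with $\omega(f)=0$ is independent of $S$.*

*(c) If $g$ is log-concave and $K\le2$, then in every $g$-model a linear decision function with $\omega(f)=0$ satisfies $\mathcal E(f)\ge\alpha(f)^{7/2}/C$.*

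For uniform factors, part (a) has an explicit instance. Rescale three factors to be uniform on $[-1/2,1/2]$, and put
$$f=\varepsilon_1+\varepsilon_2+\varepsilon_3,\qquad S_k=\varepsilon_k-\rho\sum_{j\ne k}\varepsilon_j .$$
With $Y=\xi_2+\xi_3$, equation (1) gives, for each $k$,
$$-4\omega_k(f)=E\{(\xi_1+Y)\operatorname{Sgn}(\xi_1-\rho Y)\}.$$
Here $EY^2=1/3$ and $E|Y|^3=31/105$. At $\rho=1/2$, integrating out $\xi_1$ gives
$$-4\omega_k(f)=\tfrac13-\tfrac54EY^2+\tfrac13E|Y|^3=\tfrac{19}{1260}>0.$$
The expression is continuous in $\rho$ and tends to $-E|Y|$ as $\rho\to\infty$. It therefore vanishes at some $\rho>1/2$, where $S_1+S_2+S_3=(1-2\rho)f$ is a nonzero multiple of $f$.

These three attributes are nearly collinear. Theorem 4.3(a) makes no claim about the condition number of $\operatorname{Cov}(S)$.

## 5 Application to DPA-ITR estimation

The rules above are also limits of consistent estimators. Let the trial treatment $A$ be uniform on $\{-1,1\}$ and independent of $(X,S)$. For a reward $R$, the hinge risk of a decision function $h$ is
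$$\mathcal R(h)=2E\{R(1-Ah)^+\}.$$

**Corollary 5.1.** *Let $f$ be a linear decision function in a $g$-model at which the chosen proxy vanishes, and set $R=1+A\operatorname{Sgn}(f)$. Fix any nonnegative constraint level. If $\mathcal R(\widehat f_n)$ converges in probability to the infimum of $\mathcal R$ over feasible linear functions, then $\mathcal E(\widehat f_n)\to\mathcal E(f)$ in probability.*

*Proof.* We have
$$\mathcal R(h)=2E\{1-\operatorname{Sgn}(f)h\}^+\ge2P\{\operatorname{Sgn}(h)\ne\operatorname{Sgn}(f)\}\ge2|\mathcal E(h)-\mathcal E(f)|.$$
Every multiple $\lambda f$ is feasible, and $\mathcal R(\lambda f)\to0$ as $\lambda\to\infty$. The constrained infimum is therefore zero, and the claim follows. ∎

The hypothesis is the notion of consistency used by Cui et al. (2025), applied to linear functions. In the examples of Section 4, neither a larger sample nor a smaller constraint level removes the unfairness.

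## 6 Concluding remarks

For linear rules in factor models, the linear proxy has a parity guarantee governed by Fisher information. For log-concave factors and balanced rules, its order cannot be improved, even by adding the nonlinear proxy. Used alone, the nonlinear proxy can accept a rule determined by three attributes under every non-Gaussian factor density.

We have not optimized the constants or the power of $\alpha(f)$ in Theorem 4.1. Our guarantees do not cover kernel decision functions or proxies imposed on discrete attributes. We also leave open whether the lower bound of order $K^{-1/2}$ holds for every jointly log-concave law of $(X,S)$.

## Supplementary material

### A. Auxiliary results

We use three published facts about log-concavity.

- Integrating out variables preserves log-concavity (Prékopa, 1973).
- A log-concave density on $\mathbb R$ with variance one is at most $1$ (Lovász and Vempala, 2007).
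- For a universal $\kappa>0$, every log-concave density $p$ on $\mathbb R^3$ with mean zero and identity covariance satisfies the following bounds (Lovász and Vempala, 2007; Kim and Samworth, 2016):
$$\kappa\mathbf 1(|x|\le\kappa)\le p(x)\le\kappa^{-1}e^{-\kappa|x|}.\tag{7}$$

The Hellinger distance is the $L^2$ distance between square roots of densities. It bounds total variation and does not increase under measurable maps. Its square is subadditive over independent coordinates. We write $H_g(h)$ for the distance between $g$ and its translate by $h$, and $\operatorname{Ent}$ for differential entropy.

**Lemma A.1.** *Let $(Z,T)$ have a log-concave density $p$, where $Z$ is real with mean zero and variance one. Define*
$$M=E\sup_zp(z\mid T),\qquad \Lambda(u)=\iint\min\{p(z,t),p(z-u,t)\}\,dz\,dt,$$
$$\mathcal E_x=E\min\{P(Z\le x\mid T),P(Z>x\mid T)\}.$$

*(i) The functions $\Lambda$ and $x\mapsto\mathcal E_x$ are log-concave.*

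*(ii) For $u>0$ and $\ell=-\log\Lambda(u)$, we have $M\le\ell/u$ and $\int\mathcal E_x\,dx\le u(1+1/\ell)$.*

*(iii) If $\alpha=\min\{P(Z\le x),P(Z>x)\}$, then $\mathcal E_x\ge\alpha^{7/2}/(90M)$.*

*(iv) We have $-\log(2e\int\mathcal E_x\,dx)\le\operatorname{MI}(Z;T)\le\log(\sqrt{2\pi e}\,M)$.*

*Proof.* (i) The functions $\int_{z\le x}p(z,t)\,dz$ and $\int_{z>x}p(z,t)\,dz$ are log-concave in $(x,t)$. A minimum of log-concave functions is log-concave. Both claims now follow from Prékopa's theorem.

(ii) Since $\Lambda(0)=1$, part (i) gives $\Lambda(v)\ge e^{-\ell v/u}$ for $0<v\le u$, and the reverse inequality for $v\ge u$. Moreover,
$$1-\Lambda(v)=E\int\{p(z\mid T)-p(z-v\mid T)\}^+dz\ge E\sup_xP(x-v<Z\le x\mid T).$$
Divide by $v$ and let $v\downarrow0$. Fatou's lemma gives $M\le\ell/u$.

For a log-concave density $p_0$ on $\mathbb R$ with mode $y$, monotonicity on each side of $y$ gives
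$$\int_{|z-y|>v}p_0(z)\,dz\le\int\min\{p_0(z),p_0(z-v)\}\,dz.$$
Applying this conditionally on $T$ and integrating over $v$, we obtain
$$\int\mathcal E_x\,dx=E\min_yE(|Z-y|\mid T)\le\int_0^\infty\Lambda(v)\,dv\le u+u/\ell.\tag{8}$$

(iii) Assume $\alpha>0$. By (i), after a reflection if necessary, $\mathcal E_y\le\mathcal E_x$ for all $y\ge x$. Chebyshev's inequality gives $|x|\le\alpha^{-1/2}$. It also shows that $Q=(x,\sqrt{2/\alpha}\,]$ satisfies $P(Z\in Q)\ge\alpha/2$. The length of $Q$ is at most $2.5\alpha^{-1/2}$.

Let $V$ be the conditional distribution function of $Z$ given $T$, evaluated at $Z$. Then $U=\min(V,1-V)$ is uniform on $[0,1/2]$. By the Cauchy–Schwarz inequality,
$$\int_Q\mathcal E_y\,dy\ge E\frac{U\mathbf 1(Z\in Q)}{\sup_zp(z\mid T)}\ge\frac{[E\{\sqrt U\,\mathbf 1(Z\in Q)\}]^2}{M}\ge\frac1M\left(\int_0^{\alpha/2}\sqrt{v/2}\,dv\right)^2=\frac{\alpha^3}{36M}.$$
The left side is at most $2.5\alpha^{-1/2}\mathcal E_x$.

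(iv) We have $0\le\operatorname{Ent}(Z)\le\frac12\log(2\pi e)$. The entropy of a real variable $Y$ with density $p_0$ lies between $-\log\sup p_0$ and $\log(2e\min_yE|Y-y|)$. Apply these bounds conditionally on $T$, and use Jensen's inequality and the equality in (8). ∎

**Lemma A.2.** *Let $g$ be log-concave with variance one, and let $\eta$ and $J_K$ be as in (5).*

*(i) We have $J_K\le64K$.*

*(ii) There are densities $g_0,g_1$ with $g=(1-\delta)g_0+\delta g_1$, where $\delta=1/(12K)$, such that $H_{g_0}(h)^2\le10J_Kh^2$ for all $h$.*

*(iii) For $h_0=\sqrt{\eta/J_K}$, we have $H_g(h_0)^2\ge\eta/27$.*

*Proof.* Since $L$ is nonnegative and concave,
$$-\frac{L(u)}{1-u}\le L'(u)\le\frac{L(u)}u,\qquad\text{and}\qquad L(u)\le2L(\eta)\ \text{ for }u\le\eta.\tag{9}$$

(i) By (9) and $L\le1$, the integral in (5) is at most $2/\eta$. The remaining term is also at most $2/\eta$.

(ii) Put $\chi(u)=\min\{1,u/\eta,(1-u)/\eta\}$ and $\psi_0=\chi(F)\sqrt g$. Then $\psi_0^2\le g$ and
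$$\int\psi_0^2=1-4\eta/3=1-\delta.$$
The function $\psi_0$ is locally Lipschitz inside the support of $g$ and tends to zero at its endpoints. A change of variables gives
$$4\int(\psi_0')^2=\int_0^1(2\chi'L+\chi L')^2\,du.$$
By (9), the integrand is at most $36L(\eta)^2/\eta^2$ on $(0,\eta)$. The symmetric bound holds on $(1-\eta,1)$, and the integrand equals $(L')^2$ in between. Thus $\psi_0$ is locally absolutely continuous on $\mathbb R$, with $\|\psi_0'\|_2^2\le9J_K$.

Take $g_0=\psi_0^2/(1-\delta)$ and $g_1=(g-\psi_0^2)/\delta$. Then
$$H_{g_0}(h)^2\le\frac{9J_Kh^2}{1-\delta}\le10J_Kh^2.$$

(iii) By (5), both $L(\eta)/\eta$ and $L(1-\eta)/\eta$ are at most $1/h_0$. By concavity and (9), so is $|L'|$ on $[\eta,1-\eta]$. We use the inequality $1-e^{-x/2}\ge x/3$ for $0\le x\le1$.

With $\psi=\sqrt g$,
$$H_g(h_0)^2=\sum_{\pm}\int\big[\{\psi(x)-\psi(x\pm h_0)\}^+\big]^2dx.$$
By log-concavity, for almost every $x$ in the support, one of the values $\psi(x\pm h_0)$ is at most $\psi(x)\exp\{-h_0|L'(F(x))|/2\}$. Hence
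$$H_g(h_0)^2\ge\frac{h_0^2}9\int_\eta^{1-\eta}(L')^2.$$

Next put $x_0=F^{-1}(\eta)$. Log-concavity of $F$ gives $F(x_0-h_0)\le\eta\exp\{-h_0L(\eta)/\eta\}$. The triangle inequality in $L^2(-\infty,x_0)$ then yields
$$H_g(h_0)^2\ge\left\{\sqrt\eta-\sqrt{F(x_0-h_0)}\right\}^2\ge\frac{h_0^2L(\eta)^2}{9\eta}.$$
The right tail gives the same bound with $L(1-\eta)$. Adding the three bounds, we get $3H_g(h_0)^2\ge h_0^2J_K/9=\eta/9$. ∎

### B. Proof of Theorem 4.1

The bound $J_K\le64K$ is Lemma A.2(i).

(a) The vector $W$ in (4) has a log-concave density. Generate the factors from the mixture in Lemma A.2(ii), and let $\mathcal B$ be the set of indices drawn from $g_1$. Then
$$E\sum_{i\in\mathcal B}|v_i|^2=\delta d\le\frac16.$$
With probability at least $2/3$ this sum is at most $1/2$, in which case
$$\Sigma=\sum_{i\notin\mathcal B}v_iv_i^\top\succeq\tfrac12I_d.$$

Condition on such a set $\mathcal B$. Let $e_1$ be the first coordinate vector, and put $w_i=v_i^\top\Sigma^{-1}e_1$ for $i\notin\mathcal B$. Then
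$$\sum_{i\notin\mathcal B}w_iv_i=e_1,\qquad \sum_{i\notin\mathcal B}w_i^2=e_1^\top\Sigma^{-1}e_1\le2.$$
Shifting each $\varepsilon_i$ with $i\notin\mathcal B$ by $uw_i$ shifts $W$ by $ue_1$. The factors are conditionally independent, and the shifted ones have density $g_0$. So the squared Hellinger distance between the conditional laws of $W$ and $W+ue_1$ is at most $20J_Ku^2$.

For $u=1/(9\sqrt{J_K})$, the conditional total variation distance is thus at most $1/2$. Averaging over $\mathcal B$, the unconditional distance is at most $2/3$. Hence $\Lambda(u)\ge1/3$ for the pair $(Z_0,T)$, and Lemma A.1(ii) gives $M\le10\sqrt{J_K}$ for this pair.

The standardized version $Z$ of $f$ equals $\sqrt{1-r^2}\,Z_0$ plus a linear function of $T$. For the pair $(Z,T)$ we therefore have
$$M\le10\sqrt{J_K/(1-r^2)}.$$
Since $T$ and $S$ generate the same $\sigma$-field, parts (iii) and (iv) of Lemma A.1 prove (a).

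(b) The proxies vanish by (3). The map $\varepsilon\mapsto(X,S)$ is invertible. Shifting $X$ by $u$ with $S$ fixed shifts every factor by $u/\sqrt N$.

Take $u=\sqrt N\,h_0\le J_K^{-1/2}$. By $\min(x,y)\le\sqrt{xy}$ and Lemma A.2(iii),
$$\Lambda(u)\le\{1-H_g(h_0)^2/2\}^N\le e^{-N\eta/54}\le e^{-1/864}.$$
Lemma A.1(ii) now gives
$$\int\mathcal E_x\,dx\le865J_K^{-1/2}.\tag{10}$$
The information bound follows from Lemma A.1(iv).

It remains to treat each threshold. The interquartile interval $Q$ of $X$ has length at least $1/2$, and part (a) gives $\mathcal E_x\ge J_K^{-1/2}/C$ on $Q$. Fix $t$. By log-concavity,
$$\mathcal E_x\ge\big(\mathcal E_tJ_K^{-1/2}/C\big)^{1/2}\qquad\text{for }x\in(t+Q)/2.$$
This interval has length at least $1/4$. Comparison with (10) gives $\mathcal E(X-t)=\mathcal E_t\le CJ_K^{-1/2}$. ∎

### C. Proof of Theorem 4.2

We use two classical results. First, a density with finite variance and finite Fisher information $j$ has entropy at least $\frac12\log(2\pi e/j)$ (Stam, 1959). Second, whether or not $J$ is finite,
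$$J=\sup_\varphi\frac{\{E\varphi'(\varepsilon_1)\}^2}{E\varphi(\varepsilon_1)^2},\tag{11}$$
where $\varphi$ ranges over compactly supported $C^1$ functions with positive denominator (Huber, 1981, Chapter 4).

(a) Assume $J<\infty$, so that $H_g(h)^2\le Jh^2/4$. Let $p$ be the density of $W$ in (4). Shifting each $\varepsilon_i$ by $uv_i^\top e_1$ shifts $W$ by $ue_1$, and $\sum_i(v_i^\top e_1)^2=1$. Hence
$$\|\sqrt p(\cdot-ue_1)-\sqrt p\|_2^2\le Ju^2/4.$$
It follows that the weak derivative $\partial_1\sqrt p$ exists and satisfies $4\|\partial_1\sqrt p\|_2^2\le J$. By Fubini's theorem, the left side of this inequality is the expected Fisher information of the conditional law of $Z_0$ given $T$.

Stam's and Jensen's inequalities give $\operatorname{Ent}(Z_0\mid T)\ge\frac12\log(2\pi e/J)$. For the standardized version $Z$ of $f$,
$$\operatorname{Ent}(Z\mid T)=\operatorname{Ent}(Z_0\mid T)+\tfrac12\log(1-r^2),\qquad \operatorname{Ent}(Z)\le\tfrac12\log(2\pi e).$$
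Subtracting proves (a).

(b) The case $J=1$ follows from (a) and $\mathcal E\le1/2$. Otherwise fix $v\in(1/J,1)$. By (11), choose $\varphi$ with $E\varphi'(\varepsilon_1)=1$ and $E\varphi(\varepsilon_1)^2\le v$.

Let $\bar\varepsilon$ be the mean of the factors. The statistic
$$Y_N=-N^{-1/2}\sum_{i=1}^N\{\varphi(\varepsilon_i-\bar\varepsilon)-E\varphi(\varepsilon_1)\}$$
is a function of $S$. Uniform continuity of $\varphi'$ and the law of large numbers give
$$Y_N=X-N^{-1/2}\sum_{i=1}^N\{\varphi(\varepsilon_i)-E\varphi(\varepsilon_1)\}+o_P(1).$$
Thus $(X,Y_N)$ converges in law to a centered Gaussian pair $(X_\infty,Y_\infty)$ with $EX_\infty^2=1$ and $E(X_\infty-Y_\infty)^2\le v<1$. Its correlation is at least $\sqrt{1-v}$.

The limit pair has mutual information at least $\frac12\log(1/v)$, and its signs disagree with probability at most $\pi^{-1}\arcsin\sqrt v$. Data processing and weak lower semicontinuity of relative entropy give
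$$\liminf_{K\to\infty}\operatorname{MI}(X;S)\ge\tfrac12\log(1/v).$$
The predictor $\operatorname{Sgn}(Y_N)$ gives $\limsup\mathcal E(X)\le\pi^{-1}\arcsin\sqrt v$. Let $v\downarrow1/J$ and use (a). ∎

### D. Proof of Theorem 4.3

We use the following theorem of James (1947). In a real normed space of dimension at least three, suppose that $x\perp z$ and $y\perp z$ always imply $x+y\perp z$, in the Birkhoff–James sense. Then the norm comes from an inner product.

(a) We first show that, for some $N\ge3$, the norm $G$ does not come from an inner product. Moment characterizations of normality of this kind are known (Braverman, 1985), and we give a direct argument.

Suppose the contrary. Invariance under permutations and sign changes of coordinates forces $G(b)=|b|\,E|\xi_1|$ for every $N\ge3$. Apply this to $b=(1,t/\sqrt n,\dots,t/\sqrt n)\in\mathbb R^{n+1}$ and let $n\to\infty$. The central limit theorem and uniform integrability give
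$$E|\xi_1+t\Gamma|=\sqrt{1+t^2}\,E|\xi_1|,$$
where $\Gamma$ is an independent centered Gaussian variable of variance two. Letting $t\to\infty$ shows that $E|\xi_1|=E|\Gamma|$.

For a symmetric variable $Y$, we have $E|Y|=\frac2\pi\int_0^\infty(1-E\cos uY)\,u^{-2}du$. Apply this to $\xi_1+t\Gamma$ and to $\sqrt{1+t^2}\,\Gamma$. With $\widehat g$ the characteristic function of $g$, we obtain
$$\int_0^\infty\frac{|\widehat g(u)|^2-e^{-u^2}}{u^2}\,e^{-t^2u^2}\,du=0\qquad\text{for all }t.$$
The fraction is integrable, so uniqueness of Laplace transforms gives $|\widehat g(u)|^2=e^{-u^2}$. Thus $\varepsilon_1-\varepsilon_1'$ is Gaussian. By Cramér's decomposition theorem, independent summands of a Gaussian variable are Gaussian. This contradicts the assumption on $g$.

Fix an $N$ for which $G$ is not an inner product norm. James's theorem provides vectors $a,b_1,b_2$, necessarily nonzero, with
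$$b_1\perp_Ga,\qquad b_2\perp_Ga,\qquad b_1+b_2\not\perp_Ga.$$
Let $\tau$ minimize $t\mapsto G(b_1+b_2+ta)$. Then $\tau\ne0$. Put $b_3=-(b_1+b_2+\tau a)$, so that $b_3\perp_Ga$. With $S_k=b_k^\top\varepsilon$,
$$S_1+S_2+S_3=-\tau a^\top\varepsilon .$$

We check that $b_1,b_2,b_3$ are linearly independent. The density of $\xi_1$ dominates the autocorrelation of $\min(g,1)$, which is continuous and positive at zero. So $\xi$ has positive density near the origin. Two linearly independent linear forms in $\xi$ therefore have opposite signs with positive probability, and $G$ is a strictly convex norm.

Neither $b_1$ nor $b_2$ is a multiple of $a$. If $a,b_1,b_2$ were dependent, then $b_2=\lambda b_1+\nu a$ with $\lambda\ne0$. Both $b_2$ and $\lambda b_1$ would minimize $G$ on the line $b_2+\mathbb Ra$, so they would be equal. This would give $b_1+b_2\perp_Ga$, a contradiction.

Hence $b_1,b_2,b_3$ are independent and $\operatorname{Cov}(S)$ is nonsingular. By (6), $\omega(S_1+S_2+S_3)=0$.

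(b) For Gaussian $g$, the norm $G$ is a multiple of the Euclidean norm. Then (6) gives $\operatorname{Cov}(S,f)=0$, and joint normality gives independence.

(c) By Theorem 4.1(a) and $J_K\le128$, it suffices to prove $1-r^2\ge1/C$.

Adding unused factors, assume $N\ge3$. We may also assume that $K=2$ and that $b_1,b_2$ are linearly independent. Otherwise, choose $b\notin\operatorname{span}(a,b_1)$ and take $b_2$ to be the minimizer of $G$ on $b+\mathbb Ra$. This preserves $\omega(f)=0$ and cannot decrease $r$.

Normalize $a,b_1,b_2$ to unit length. Change the sign of $b_2$ if necessary, so that its angle $\theta$ with $b_1$ lies in $(0,\pi/2]$. Work in a three-dimensional subspace containing these vectors. The projection $\zeta$ of $\xi/\sqrt2$ onto this subspace is symmetric, and its density satisfies (7).

The wedges
$$\mathcal C_1=\{x:b_1^\top x<0<b_2^\top x\},\qquad \mathcal C_2=\{x:b_1^\top x>0,\ b_2^\top x>0\}$$
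have opening angles $\theta$ and $\pi-\theta$. Put
$$m_1=\theta^{-1}E\{\zeta\mathbf 1(\zeta\in\mathcal C_1)\},\qquad m_2=E\{\zeta\mathbf 1(\zeta\in\mathcal C_2)\}.$$
By (1) and symmetry, subtracting and adding the equations $\omega_1(f)=\omega_2(f)=0$ gives $a^\top m_1=a^\top m_2=0$.

Let $\Pi$ be the projection onto $\operatorname{span}(b_1,b_2)$. Integrating (7) in cylindrical coordinates gives, for a universal $C_0$,
$$|m_1|,|m_2|\le C_0,\qquad |\Pi m_1|\ge1/C_0,\qquad b_k^\top m_2\ge1/C_0\quad(k=1,2).$$
For the second bound, take the component along the bisector of $\mathcal C_1$, which is at least $|\Pi x|/\sqrt2$ on that wedge. For the third, note that $b_k^\top x>0$ on $\mathcal C_2$, whose opening angle is at least $\pi/2$.

The vector $\Pi m_1$ lies in the closure of $\mathcal C_1$, so the line it spans misses $\mathcal C_2$. The open disc of radius $1/C_0$ about $\Pi m_2$ lies in $\mathcal C_2$. Therefore
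$$|\Pi m_1\times\Pi m_2|\ge C_0^{-2}.$$
In particular, $m_1$ and $m_2$ are independent, and $a$ is a unit normal to their span. The component of $a$ orthogonal to $\operatorname{span}(b_1,b_2)$ has length
$$\sqrt{1-r^2}=\frac{|\Pi m_1\times\Pi m_2|}{|m_1\times m_2|}\ge C_0^{-4}.\qquad∎$$
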